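# Continuous Kernel Learning in Polynomial Time: Arbitrary Frequencies, Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift-invariant kernel can be learned by fitting the frequencies of a layer of cosine neurons, but the fit is nonconvex and the neurons can cancel one another. We show that the random phases of a Fourier embedding suffice to make the problem tractable. For Gaussian inputs and any $D$ frequencies of norm at most $r$ in $\mathbb R^d$, we learn the target from random examples in time $\mathrm{poly}(d,D,e^{r^2},1/\varepsilon)$. We also learn a small feature space that approximates the whole unit ball of the unknown kernel. The frequencies need not be separated, linearly independent or random. The same method learns one-hidden-layer ReLU and threshold networks with arbitrary hidden directions and bounded biases in fully polynomial time, once their signed output weights are slightly perturbed.

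## 1 Introduction

A kernel method is only as good as its kernel, and there are two common ways to let the data choose one. Multiple kernel learning (MKL) mixes the members of a fixed dictionary. *Continuous kernel learning* (CKL), proposed by Moeller et al. [17], describes a kernel by frequencies $\omega_1,\dots,\omega_D$ and trains them as the first layer of a network:

$$\kappa(x,x')=\frac1D\sum_{j=1}^D\cos(\omega_j\cdot(x-x')),\qquad f(x)=\sum_{j=1}^D a_j\cos(\omega_j\cdot x+b_j). \tag{1}$$

Moeller et al. bounded the VC-dimension of one such neuron, and found experimentally that CKL improves on MKL for large, high-dimensional data. Their analysis does not say whether any efficient algorithm can be relied on to find the right features.

The obstacle is cancellation. Neurons can combine so that every low-order moment of $f$ vanishes, and a moment of order $k$ has about $d^k$ entries. Known polynomial-time guarantees for wide networks avoid this by assuming either that the hidden weights are in general position or that essentially all output weights have the same sign. Neither assumption suits kernel learning. The frequencies of a kernel may cluster or lie on a lattice, and the phases of a Fourier embedding are uniformly random [19], so signs are mixed.

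In this paper we show that this randomness is enough to make the problem tractable. One slightly random scalar per neuron controls cancellation for *every* arrangement of the hidden weights. Our contributions, all for Gaussian inputs, are as follows:

- We learn the network (1), with arbitrary frequencies and with perturbed phases or amplitudes, in time polynomial in $d$, $D$, $e^{r^2}$, $1/\varepsilon$ and the inverse size of the perturbation. From this one task we obtain $O(D(r^2+\log(D/\varepsilon)))$ features that approximate every function in the unit ball of $\kappa$ (Theorem 1).
- We learn ReLU and threshold networks with arbitrary hidden directions, bounded biases and perturbed output weights of any signs in fully polynomial time. We also recover a short list containing all their directions (Theorem 3). To our knowledge, the best earlier bounds covering such ReLU networks were exponential in the width, even without biases.
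- We show that MKL needs superpolynomial resources in the setting of Theorem 1, and that statistical query algorithms do too if the perturbation is removed (Section 5).

### 1.1 Technical Overview

Up to scaling, the $n$th Hermite moment of a network is $\sum_j c_{j,n}w_j^{\otimes n}$, where $w_j$ is the direction of neuron $j$. Following Liu and Li [15] and Diakonikolas and Kane [8], we never write this tensor down. For $k=1,2,\dots$ we maintain a small subspace that nearly contains every $w_j^{\otimes k}$. Their scheme depends on positive coefficients, and its cost in [8] is exponential in the degree. Three ingredients remove these restrictions.

The first replaces positivity. Suppose a polynomial nearly annihilates a moment but is not small at $w_j$. With the other neurons fixed, the values of $c_{j,n}$ for which such a polynomial exists lie in one short interval, which a perturbed coefficient avoids.

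This argument needs the moment to accuracy about $\delta^3$ in order to give a subspace of accuracy $\delta$. Repeating such a loss at every degree would be fatal. The second ingredient is error correction. Newton's iteration for the series $1/(1-t\,w\cdot z)$ can be run on subspaces, without knowing $w$, and it squares their error at polynomial cost. Two rounds give accuracy about $\delta^4$, which closes the induction.

The third ingredient stores each polynomial as a tensor train indexed by the *input coordinates*. In this format a Hermite polynomial of high degree can be evaluated exactly in polynomial time.

## 2 Prior Work on Learning Features

### 2.1 Approaches Based on Fourier Features

Rahimi and Recht [19] sample frequencies from the spectral measure of a given kernel. Băzăvan et al. [3] and Wilson and Adams [25] optimize a parametric spectral measure, while Moeller et al. [17] optimize the frequencies directly. Sinha and Duchi [21] reweight a fixed random sample of frequencies, which in high dimension can miss the informative ones. Bullins et al. [5] add frequencies one at a time by solving a nonconvex subproblem. Meyer and Musco [16] bound the statistical cost of tuning spectral mixtures on the line. None of these gives a polynomial-time guarantee for finding unknown frequencies in high dimension.

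### 2.2 Approaches Based on Moments

Tensor methods learn one-hidden-layer networks when fixed tensor powers of the hidden weights are robustly linearly independent [1, 11]. Awasthi et al. [1] show that this holds if all the *hidden* weights are perturbed and the width is polynomial in $d$. For unrestricted ReLU networks without biases, the known running times are $(dD/\varepsilon)^{O(D)}$ [7] and $\mathrm{poly}(d)\,2^{\mathrm{poly}(D/\varepsilon)}$ [6], and correlational query algorithms need $d^{\Omega(D)}$ [10].

The closest work to ours is that of Diakonikolas and Kane [8]. They learn *positive* combinations of cosines in polynomial time, and positive combinations of ReLUs in time $\mathrm{poly}(d,D)\,2^{\mathrm{poly}(1/\varepsilon)}$. Zheng [26] recently obtained polynomial time for positive ReLU networks without biases, and lists signed weights and biases as open directions. A later paper [14] allows a few negative weights. We allow biases and any number of negative weights, in exchange for a perturbation of inverse polynomial size.

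## 3 Learning the Embedding

### 3.1 The Model

The learner sees independent examples $(x,y)$ with $x\sim N(0,I_d)$, $E[y\mid x]=f(x)$ and $E\,y^4\le Y^4$, where $Y\ge1$. Norms of functions of $x$ are Gaussian $L^2$ norms. The parameters $s,\varepsilon,\rho$ lie in $(0,1/2]$, and all numerical bounds are known to the learner. We count arithmetic operations on real numbers and charge polynomial cost for a singular value or symmetric eigenvalue decomposition.

**Theorem 1.** *Let $\omega_1,\dots,\omega_D\in\mathbb R^d$ be arbitrary vectors of norm at most $r$. Let $f$ and $\kappa$ be as in (1), with $|a_j|\le1$. Assume one of the following:*

*(A) The phases are arbitrary, and the $a_j$ are independent with densities at most $1/s$.*

*(B) The amplitudes are arbitrary with $|a_j|\ge s$, and the $b_j\in[0,2\pi)$ are independent with densities at most $1/s$.*

*There is an algorithm with time and sample complexity $\mathrm{poly}(d,D,e^{r^2},Y,1/s,1/\varepsilon,1/\rho)$ that returns a function $\hat f$ and a basis of a function space $V$, each evaluable within the same time bound. With probability at least $1-\rho$ over the network and the examples:*

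1. *$\|\hat f-f\|\le\varepsilon$.*
2. *$\dim V=O(D(r^2+\log(D/\varepsilon)))$, and every function in the unit ball of the reproducing kernel Hilbert space of $\kappa$ is within $\varepsilon$ of $V$.*

Case (B) includes uniform phases. After conditioning on the amplitudes and rescaling, it therefore covers a draw from the Gaussian process with unknown covariance $\kappa$. If the inputs are rescaled to have norm about one, as in [17], the frequency bound becomes $R=r\sqrt d$. The running time is then polynomial up to $R=O(\sqrt{d\log d})$.

### 3.2 Moments

Let $P_k$ be the space of real homogeneous polynomials of degree $k$ in $z\in\mathbb R^d$. We give it the inner product in which distinct monomials are orthogonal and $\|z^\alpha\|^2=\alpha!/k!$. This is the Frobenius inner product of the corresponding symmetric tensors. Write $\ell_w(z)=w\cdot z$. Then

$$\langle p,\ell_w^k\rangle=p(w),\qquad \|\ell_w^k\|=\|w\|^k,\qquad \|pq\|\le\|p\|\,\|q\|. \tag{2}$$

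The inequality holds because symmetrizing a tensor is an orthogonal projection.

Let $\mathrm{He}_k$ be the monic Hermite polynomials and $h_k=\mathrm{He}_k/\sqrt{k!}$. The linear map

$$\mathcal H(z^\alpha)=\frac1{\sqrt{k!}}\prod_i\mathrm{He}_{\alpha_i}(x_i),\qquad |\alpha|=k,$$

is an isometry from $P_k$ onto the $k$th Hermite subspace of $L^2$. For a unit vector $w$ we have $\mathcal H(\ell_w^k)=h_k(w\cdot x)$.

**Definition 1.** A *network* with directions $w_1,\dots,w_D$, where $\|w_j\|\le1$, is a sum $f=\sum_jf_j$ of square-integrable functions $f_j=\sum_{n\ge0}c_{j,n}\mathcal H(\ell_j^n)$. Here $\ell_j=\ell_{w_j}$.

For $n\in\{2k,2k+1\}$, define $A_{k,n}:P_{n-k}\to P_k$ by

$$A_{k,n}\,q=\sum_jc_{j,n}\,q(w_j)\,\ell_j^k .$$

This operator has rank at most $D$. By (2),

$$\langle p,A_{k,n}q\rangle=\sum_jc_{j,n}\,p(w_j)q(w_j)=E[f\cdot\mathcal H(pq)]. \tag{3}$$

Our algorithm uses the data only through *correlation queries*. Such a query names a function $g$ with $\|g\|\le1$ and receives $E[fg]$ to within a tolerance $\tau$.

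To answer a query from examples, clip $y$ to $[-\Lambda,\Lambda]$ with $\Lambda=2Y^2/\tau$, and average $g(x)$ times the clipped label. Clipping changes $y$ by at most $Y^2/\Lambda=\tau/2$ in $L^2$, so the bias is at most $\tau/2$. Each term has variance at most $\Lambda^2$. By Chebyshev's inequality, $\lceil4\Lambda^2/(\tau^2\rho')\rceil$ fresh examples give a valid answer except with probability $\rho'$. This cost does not depend on the degree of $g$.

### 3.3 Learning the Span of the Neurons

**Definition 2.** A random network with fixed directions is *$(\lambda,\theta)$-spread up to degree $K$* if two conditions hold:

- The sequences $(c_{j,n})_{n\ge0}$ are independent across $j$.
- For each $j$ and each $1\le k\le K$, there is $n\in\{2k,2k+1\}$ such that $\Pr[c_{j,n}\in I]\le\theta$ for every closed interval $I$ of length $\lambda$.

**Theorem 2.** *Let $\lambda\le1\le M$. Suppose that a network is $(\lambda,\theta)$-spread up to degree $K$, and that always $\sum_j|c_{j,n}|\le M$ for $n\le2K+1$. Fix*

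$$0<\delta\le\frac{\lambda}{102\,MK^3\sqrt{dD}},\qquad N=(3DK)^4(d+1)^5 .$$

*There is an algorithm that runs in time $\mathrm{poly}(d,D,K)$ and makes correlation queries of tolerance $\delta^4/N$, on functions evaluable in that time. It returns $U_0=P_0$ and subspaces $U_k\subseteq P_k$ of dimension at most $2D$. With probability at least $1-DK\theta$ over the network, for all valid answers to the queries,*

$$\operatorname{dist}(\ell_j^k,U_k)\le\delta\qquad\text{for all } j\le D,\ k\le K. \tag{4}$$

The proof rests on three lemmas, one for each ingredient of Section 1.1. Put $\eta=\lambda\delta^3/2$.

**Lemma 1.** *With probability at least $1-DK\theta$, the following holds for every $1\le k\le K$. If a unit vector $p\in P_k$ satisfies $\|A_{k,n}^*p\|\le\eta$ for both $n=2k$ and $n=2k+1$, then $|p(w_j)|\le\delta$ for every $j$.*

For spaces of polynomials $U$ and $W$, let $UW$ be the span of all products. Given subspaces $U_i\subseteq P_i$ for $0\le i<k$, with $U_0=P_0$, define

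$$U_i'=\sum_{a+b=i}U_aU_b\;+\;P_1\sum_{a+b=i-1}U_aU_b\qquad(0\le i<k).$$

**Lemma 2.** *Let $\ell\in P_1$ have norm at most $1$. If $\operatorname{dist}(\ell^i,U_i)\le\gamma$ for all $i<k$, then $\operatorname{dist}(\ell^i,U_i')\le2k\gamma^2$ for all $i<k$.*

A *train of rank $m$* for $p\in P_k$ is a factorization $p(z)=B_1(z_1)\cdots B_d(z_d)$. Each $B_i$ is a matrix with at most $m$ rows and columns, whose entries are univariate polynomials of degree at most $k$.

**Lemma 3.** *For homogeneous polynomials given by trains, the following take time polynomial in $d$, the degrees and the ranks.*

*(a) Forming linear combinations (ranks add) and products (ranks multiply), computing inner products, and evaluating $\mathcal H(p)$ at a point.*

*(b) Rounding $g\in P_k$ to a polynomial $\tilde g\in P_k$ with a train of rank at most $D(k+1)^2$, such that*

$$\|\tilde g-g\|\le\sqrt d\;\operatorname{dist}\big(g,\operatorname{span}\{\ell_1^k,\dots,\ell_D^k\}\big).$$

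*Rounding does not require knowledge of the $\ell_j$.*

*Proof of Lemma 1.* Fix $j$ and $k$, take $n$ from Definition 2, and condition on all neurons other than $j$. Then $A_{k,n}=A(c)$ depends only on $c=c_{j,n}$. Call $c$ *bad* if some unit $p\in P_k$ has $\|A(c)^*p\|\le\eta$ and $|p(w_j)|>\delta$.

Let $c$ and $c'$ be bad, with witnesses $p$ and $p'$. Note that $\|w_j\|\ge\|w_j\|^k\ge|p(w_j)|>\delta$. Put $u=w_j/\|w_j\|$ and $e=\ell_u^{\,n-2k}$. By (2), both numbers

$$\langle p,A(c)(p'e)\rangle\qquad\text{and}\qquad\langle p',A(c')(pe)\rangle$$

have absolute value at most $\eta$. By (3), each is a weighted sum of the values of the same polynomial $pp'e$ at $w_1,\dots,w_D$. The weights differ only at $w_j$. Subtracting gives

$$|c-c'|\,\delta^3\le|c-c'|\,|p(w_j)p'(w_j)|\,\|w_j\|^{n-2k}\le2\eta=\lambda\delta^3 .$$

All bad values therefore lie in one closed interval of length $\lambda$, so $c_{j,n}$ is bad with probability at most $\theta$. A union bound over $j$ and $k$ finishes the proof. □

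*Proof of Lemma 2.* Let $u_i$ be the projection of $\ell^i$ on $U_i$, and let $e_i=\ell^i-u_i$. Thus $u_0=1$ and $e_0=0$. Work with power series in $t$ modulo $t^k$, and put $G=\sum\ell^it^i$, $u=\sum u_it^i$ and $e=G-u$. Since $(1-t\ell)G=1$,

$$G-\big(2u-(1-t\ell)u^2\big)=(1-t\ell)\,e^2 .$$

The coefficient of $t^i$ in $2u-(1-t\ell)u^2$ belongs to $U_i'$. The coefficient of $t^i$ on the right is

$$\sum_{a+b=i}e_ae_b-\ell\sum_{a+b=i-1}e_ae_b .$$

It has at most $2k$ terms, each of norm at most $\gamma^2$ by (2). □

*Proof of Lemma 3.* (a) Sums are formed with block matrices, and products with Kronecker products of corresponding factors. The inner product on $P_k$ is $1/k!$ times a tensor product of univariate inner products, in which the $z_i^a/\sqrt{a!}$ are orthonormal. It is therefore a product of $d$ matrices, one per coordinate. To evaluate $\mathcal H(p)$, replace each $z_i^a$ in $B_i$ by $\mathrm{He}_a(x_i)$, multiply the matrices, and divide by $\sqrt{k!}$.

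(b) Consider the $d$-way array of coefficients of $g$ in the basis $z^\alpha/\sqrt{\alpha!}$, with $0\le\alpha_i\le k$. Its Frobenius norm is $\sqrt{k!}\,\|g\|$. We use tensor-train rounding [18, Theorem 2.2, Corollary 2.4 and Section 3]. Given a train and an integer $m$, this computes in polynomial time a train of rank at most $m$. The Frobenius error is at most $\sqrt{d-1}$ times the distance to any array whose $d-1$ unfoldings $(\alpha_1,\dots,\alpha_i)\times(\alpha_{i+1},\dots,\alpha_d)$ all have rank at most $m$.

Split $\ell_j$ into its parts in $z_1,\dots,z_i$ and in $z_{i+1},\dots,z_d$. The binomial theorem shows that every unfolding of $\ell_j^k$ has rank at most $k+1$. So we round with $m=D(k+1)$, and then keep the homogeneous part of degree $k$. This last step is an orthogonal projection that fixes $g$, so it does not increase the error. It is implemented by recording the accumulated degree in the matrix index, which multiplies the rank by at most $k+1$. □

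**The algorithm.** Start with $U_0=P_0$. For $k=1,\dots,K$:

1. Apply the operation $U\mapsto U'$ twice to $U_0,\dots,U_{k-1}$, obtaining $U_0'',\dots,U_{k-1}''$. Put $S_k=P_1U''_{k-1}$ and $S_{k+1}=P_1S_k$, and compute orthonormal bases of both.
2. For $n=2k$ and $n=2k+1$, query (3) on all pairs of basis elements of $S_k$ and $S_{n-k}$. The answers define an operator $\hat A_n:P_{n-k}\to S_k$ that vanishes on $S_{n-k}^\perp$.
3. For each $n$, take the top $D$ right singular vectors $q_1,\dots,q_D\in S_{n-k}$ of $\hat A_n$, or all of them if there are fewer. Round each $g_i=\hat A_nq_i$ by Lemma 3(b).
4. Store these at most $2D$ rounded polynomials, and let $U_k$ be their span.

*Proof of Theorem 2.* We first bound the cost. At most $1+2DK\le3DK$ polynomials are ever stored, counting the constant $1$. Each has a train of rank at most $D(K+1)^2$. The spaces $S_k$ and $S_{k+1}$ are spanned by products of four stored polynomials and at most five variables, so each has an explicit spanning set of size at most $N$. By Lemma 3, a stage takes polynomial time. Rounding restores the rank bound, so ranks do not grow from stage to stage. The queries have norm at most $1$ by (2).

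Now assume the event of Lemma 1. We prove (4) by induction on $k$, the case $k=0$ being trivial. Two applications of Lemma 2 give

$$\operatorname{dist}(\ell_j^{k-1},U''_{k-1})\le2K(2K\delta^2)^2=8K^3\delta^4 .$$

Multiplying by $\ell_j$ gives the same bound for $\operatorname{dist}(\ell_j^k,S_k)$ and $\operatorname{dist}(\ell_j^{k+1},S_{k+1})$.

Fix $n$. Projecting $A_{k,n}$ on both sides onto $S_k$ and $S_{n-k}$ changes it by at most $16MK^3\delta^4$ in operator norm. The query errors add at most $N\cdot\delta^4/N$. Hence

$$\|\hat A_n-A_{k,n}\|\le\xi:=17MK^3\delta^4 .$$

Since $A_{k,n}$ has rank at most $D$, all singular values of $\hat A_n$ after the first $D$ are at most $\xi$. Moreover, $g_i$ is within $\xi$ of $A_{k,n}q_i$, which lies in the span of the $\ell_j^k$. Thus $\|\tilde g_i-g_i\|\le\sqrt d\,\xi$.

Let $p\in P_k$ be a unit vector orthogonal to $U_k$. Then

$$|\langle\hat A_n^*p,q_i\rangle|=|\langle p,g_i-\tilde g_i\rangle|\le\sqrt d\,\xi ,$$

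and the component of $\hat A_n^*p$ orthogonal to all the $q_i$ has norm at most $\xi$. For both values of $n$, therefore,

$$\|A_{k,n}^*p\|\le(\sqrt{dD}+2)\,\xi\le51MK^3\sqrt{dD}\,\delta^4\le\eta .$$

Lemma 1 gives $|\langle p,\ell_j^k\rangle|=|p(w_j)|\le\delta$. Since $p$ was an arbitrary unit vector orthogonal to $U_k$, this is (4). □

The event in Lemma 1 concerns the true operators and all polynomials at once. It therefore does not matter that the computed subspaces depend on the random coefficients.

**From subspaces to predictions.** Let $V=\bigoplus_{k\le K}\mathcal H(U_k)$, so that $\dim V\le1+2DK$. Let $g=\sum_nc_n\mathcal H(\ell_j^n)$ be any function along direction $w_j$, with $|c_n|\le C$ for $n\le K$. Write $g_{>K}$ for its part of degree above $K$. Then (4) gives

$$\operatorname{dist}(g,V)\le KC\delta+\|g_{>K}\|. \tag{5}$$

We obtain $\hat f$ by querying the coefficients of $f$ in an orthonormal basis of $V$, with tolerance $\varepsilon/(2\sqrt{3DK})$. If every $f_j$ is within $\varepsilon/(2D)$ of $V$, then $\|\hat f-f\|\le\varepsilon$.

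### 3.4 Fourier Embeddings

*Proof of Theorem 1.* Put $K=\lceil2r^2+2\ln(4D/\varepsilon)\rceil$ and $w_j=\omega_j/\sqrt K$, so that $\|w_j\|\le1$. The generating function of the Hermite polynomials gives, for every phase $b$,

$$\cos(\omega_j\cdot x+b)=\sum_{n\ge0}\beta_{j,n}\cos\!\Big(b+\frac{n\pi}2\Big)\mathcal H(\ell_j^n),\qquad\beta_{j,n}=e^{-\|\omega_j\|^2/2}\sqrt{K^n/n!}\,. \tag{6}$$

For $n\le2K+1\le3K$ we have $3^{-3K}\le K^n/n!\le e^K$. Hence $e^{-3K}\le\beta_{j,n}\le e^K$, and we may take $M=De^K$. Set

$$\theta=\frac{\rho}{2DK},\qquad\lambda=\frac{e^{-3K}s^3\theta^2}{20}.$$

We check that the network is $(\lambda,\theta)$-spread. In case (A), one of $n=2k,2k+1$ has $|\cos(b_j+n\pi/2)|\ge1/\sqrt2$. For that $n$, an interval of length $\lambda$ has probability at most $\sqrt2\,e^{3K}\lambda/s\le\theta$.

In case (B), take $n=2k$. Then $c_{j,n}\in I$ confines $\cos b_j$ to an interval of length $v=e^{3K}\lambda/s$. On $[0,\pi]$ we have $|\cos t-\cos t'|\ge2(t-t')^2/\pi^2$. So $b_j$ is confined to a set of measure at most $\pi\sqrt{2v}$, which has probability at most $\pi\theta/\sqrt{10}\le\theta$.

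Next let $Z$ be Poisson with mean $\|\omega_j\|^2$. The part of (6) of degree above $K$ has squared norm at most

$$\Pr[Z>K]\le e^{-K}E\,e^Z\le e^{2r^2-K}\le(\varepsilon/4D)^2 .$$

Apply Theorem 2 with the largest admissible $\delta\le\varepsilon/(4DKe^K)$. By (5), $\cos(\omega_j\cdot x+b)$ is within $\varepsilon/(2D)$ of $V$ for every $j$ and *every* $b$. This proves part 1. It also proves part 2, because each function in the unit ball of $\kappa$ has the form $\sum_ja_j'\cos(\omega_j\cdot x+b_j')$ with $\sum_j|a_j'|\le1$.

The network fails with probability at most $DK\theta=\rho/2$, and we divide the remaining $\rho/2$ among the queries. Since $e^K=\mathrm{poly}(e^{r^2},D,1/\varepsilon)$, all costs are as claimed. □

## 4 From cosine neurons to rectified and threshold units

The cost in Theorem 2 is polynomial in $K$. We can therefore treat activations whose Hermite coefficients decay only polynomially.

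**Theorem 3.** *Let $\sigma(t)=\max\{t,0\}$ or $\sigma(t)=\mathbf 1_{t\ge0}$, and let*

$$f(x)=\sum_{j=1}^Da_j\,\sigma(w_j\cdot x-b_j).$$

*The unit vectors $w_j$ and the biases $b_j\in[-r,r]$ are arbitrary. The $a_j\in[-1,1]$ are independent with densities at most $1/s$. With time and sample complexity $\mathrm{poly}(d,D,e^{r^2},Y,1/s,1/\varepsilon,1/\rho)$, and with probability at least $1-\rho$, one can find:*

1. *an efficiently evaluable $\hat f$ with $\|\hat f-f\|\le\varepsilon$;*
2. *a list of $O(D\log(D/\rho))$ unit vectors that contains, for every $j$, a vector within $\varepsilon$ of $w_j$ or $-w_j$.*

For example, an adversary may choose the entire network, with output weights in $[-1/2,1/2]$, after which each output weight receives independent uniform noise of inverse polynomial size. Part 2 needs one more lemma.

**Lemma 4.** *Given trains spanning a nonzero space $U\subseteq P_K$, where $K\ge1$, one can sample in polynomial time a vector $x$ with the following property. For every unit $w$ with $\operatorname{dist}(\ell_w^K,U)\le1/8$, with probability at least $1/(64\dim U)$, the vector $x/\|x\|$ is within $4\sqrt{d/K}$ of $w$ or $-w$.*

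*Proof.* Let $\nu$ be the $d$-fold product of the Gauss–Hermite quadrature measure with $K+3$ nodes. It is computed by an eigenvalue decomposition, and it agrees with the Gaussian on polynomials of degree at most $2K+5$. Let $p_1,\dots,p_m$ be an orthonormal basis of $U$. Choose $i$ uniformly, and draw $x$ from the probability measure $\mathcal H(p_i)^2\,d\nu$. This can be done one coordinate at a time, because the marginals are matrix products, as in Lemma 3(a).

Write $t=w\cdot x$, and consider first the probability measure $h_K(t)^2\,d\nu$. Exactness of the quadrature and the three-term recurrence give

$$E\,t^2=2K+1,\qquad E\,t^4=6K^2+6K+3\le2(2K+1)^2,\qquad E\|x-tw\|^2=d-1 .$$

By the Paley–Zygmund inequality, $t^2\ge K$ with probability at least $1/8$. Together with Markov's inequality, this shows that

$$F=\{t^2\ge K,\ \|x-tw\|^2\le16d\}$$

has probability at least $1/16$. Equivalently, $\|\mathbf 1_F\,\mathcal H(\ell_w^K)\|_{L^2(\nu)}\ge1/4$.

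Let $u$ be the projection of $\ell_w^K$ on $U$. Then $\|\mathbf 1_F\,\mathcal H(u)\|_{L^2(\nu)}\ge1/8$. Since $\|u\|\le1$, Cauchy–Schwarz gives $\mathcal H(u)^2\le\sum_i\mathcal H(p_i)^2$ pointwise. Our sample therefore lies in $F$ with probability at least $1/(64m)$. On $F$, the angle between $x$ and the line through $w$ has tangent at most $4\sqrt{d/K}$. □

*Proof of Theorem 3.* Let $\varphi$ be the standard normal density, and expand $\sigma(t-b)=\sum_n\sigma_n(b)h_n(t)$. Then $c_{j,n}=a_j\sigma_n(b_j)$. We have $|\sigma_n(b)|\le1+r$ for $|b|\le r$, so we take $M=D(1+r)$. For $n\ge2$, integration by parts gives

$$\sigma_n(b)=\frac{\varphi(b)\,h_{n-2}(b)}{\sqrt{n(n-1)}}\quad\text{(ReLU)},\qquad\sigma_n(b)=\frac{\varphi(b)\,h_{n-1}(b)}{\sqrt n}\quad\text{(threshold)}.$$

Two consecutive Hermite polynomials cannot both be small. Indeed, the Christoffel–Darboux formula and the three-term recurrence give

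$$1\le\sum_{i=0}^mh_i(b)^2=(m+1)\big(h_m(b)^2+h_{m+1}(b)^2\big)-b\sqrt{m+1}\,h_m(b)h_{m+1}(b).$$

Thus $\max\{h_m(b)^2,h_{m+1}(b)^2\}\ge1/((m+1)(2+r))$. It follows that for each $j$ and each $1\le k\le K$, some $n\in\{2k,2k+1\}$ satisfies

$$|\sigma_n(b_j)|\ge\beta:=\frac{\varphi(r)}{3K\sqrt{2K(2+r)}} .$$

The network is therefore $(\lambda,\theta)$-spread with $\theta=\rho/(3DK)$ and $\lambda=\beta s\theta$.

For the tails, use the inequality $\|\psi_{>K}\|^2\le\|\psi'\|^2/K$, valid for Lipschitz $\psi$. It bounds the tail of a ReLU by $K^{-1/2}$. A threshold is within $\sqrt v$ of a linear ramp $\psi$ of width $v$, and $\|\psi'\|^2\le1/v$. Taking $v=K^{-1/2}$ bounds its tail by $2K^{-1/4}$.

Set $K=\lceil\max\{(8D/\varepsilon)^4,\,16d/\varepsilon^2\}\rceil$. Apply Theorem 2 with the largest admissible $\delta\le\varepsilon/(4DK(1+r))$. By (5), every neuron is within $\varepsilon/(2D)$ of $V$, which gives part 1. For part 2, apply Lemma 4 to $U_K$ independently $\lceil128D\ln(3D/\rho)\rceil$ times and normalize the nonzero samples. The network, the queries and the list each fail with probability at most $\rho/3$. □

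## 5 Lower Bounds

We now ask two questions. (1) Could a fixed dictionary of kernels achieve Theorem 1? (2) Could the randomness of the network be dropped? Standard arguments, based on dimension [12] and on statistical queries [4], address both.

### 5.1 MKL vs. CKL

With $m$ fixed kernels and $n$ examples, an MKL predictor lies in the span of the constants and the functions $\kappa_i(x_t,\cdot)$. We assume these functions are square-integrable.

**Proposition 1.** *Let $q\ge1$ be an integer, and let $f(x)=\cos(\sqrt q\,w\cdot x+b)$ with $w$ uniform on the unit sphere and $b$ uniform. Every such predictor $\hat f$ satisfies*

$$E\|\hat f-f\|^2\ge\tfrac14-\sqrt{mn}\,(2q/d)^{q/2}.$$

*Proof.* Project onto Hermite degrees at least $q$. Let $g$ be the image of $f$, and let $W$ be the image of the span. Then $\dim W\le mn$, the space $W$ is independent of $(w,b)$, and $\|\hat f-f\|^2\ge\|g\|^2-\|\Pi_Wg\|^2$.

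By (6), $E\|g\|^2=\frac12\Pr[\mathrm{Poisson}(q)\ge q]\ge\frac14$. If $g'$ is an independent copy with direction $w'$, then $|\langle g,g'\rangle|\le|w\cdot w'|^q$. Cauchy–Schwarz for the Hilbert–Schmidt inner product now gives

$$E\|\Pi_Wg\|^2\le\sqrt{mn}\,\big(E\langle g,g'\rangle^2\big)^{1/2}\le\sqrt{mn}\,(2q/d)^{q/2}.\qquad\square$$

For $q=\lceil\ln d\rceil$, MKL needs $mn\ge d^{\Omega(\log d)}$ to reach expected squared error $1/8$, whatever the dictionary. Theorem 1 handles polynomially many such neurons in polynomial time.

### 5.2 Unperturbed Networks

**Proposition 2.** *For $1\le q\le d$, consider the networks (1) with $D=2^q$, $r^2=q$ and $|a_j|=2^{-q}$, and labels in $\{\pm1\}$. A deterministic statistical query algorithm of tolerance $\tau$ that learns all of them to error $3^{-q/2}/2$ makes at least $\tau^2\big(\binom dq-1\big)$ queries.*

*Proof.* For $S\subseteq\{1,\dots,d\}$ with $|S|=q$, the function $f_S=\prod_{i\in S}\sin x_i$ expands into such a network. These functions are orthogonal, with $3^{-q}\le\|f_S\|^2\le1$.

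A query bounded by $1$ has the form $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. Answer it with $E\psi_0$. By Bessel's inequality, this answer is invalid for at most $\tau^{-2}$ sets $S$. The final hypothesis can be accurate for at most one $S$, so all the others must have been ruled out. □

For $q=\lceil\ln d\rceil$, every parameter of Theorem 1 is polynomial in $d$, yet the bound is $d^{\Omega(\log d)}$ at inverse polynomial tolerance. The same proof applies to correlation queries. Moving the phases of these same networks randomly by $1/\mathrm{poly}(d)$ makes them learnable in polynomial time.

## 6 Related Work

**Smoothed analysis.** Our model is a smoothed analysis in the sense of Spielman and Teng [23]. It perturbs $D$ scalars and leaves the features, and hence the kernel, exactly as the adversary chose them. Lemma 1 is an elementary relative of the Wegner estimate [24] and of spectral averaging for rank-one perturbations [20].

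**Implicit tensors.** Building subspaces one degree at a time is the idea of [8, 15]. The identity in Lemma 2 is Newton's iteration for the reciprocal of a power series [13]. We are not aware of an earlier use of it to correct errors in moment subspaces. Trains and their rounding are taken from Oseledets [18], and a related compression is used in quantum state learning [2].

**Other forms of access.** When the learner may choose its inputs, multi-index models can be learned agnostically in time polynomial in $d$ and exponential in a power of $1/\varepsilon$ [9]. Our algorithm uses only random examples. It tolerates label noise of conditional mean zero, and misspecification below its query tolerance, but it is not an agnostic learner.

**Limits of the result.** Polynomial dependence on $r$ should not be expected, since learning one noisy cosine neuron of high frequency is hard under lattice assumptions [22]. Our polynomial exponents are large, our inputs are Gaussian, and we do not analyze backpropagation. For cosine networks we learn polynomial features that span the kernel's functions approximately, and we do not recover the frequencies themselves. Whether gradient descent achieves the guarantee of Theorem 1 remains open.
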